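# Dimension-free convergence of a nested filter for joint parameter and state estimation in spatially extended systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a spatially extended model from a stream of data means estimating a few static parameters together with a large number $d_x$ of state variables. The nested hybrid filter of Pérez-Vieites, Mariño and Míguez does this with error $c_n/\sqrt N$ for $N$ particles. However, its limit is biased, the time horizon is finite, and the constant $c_n$ can grow exponentially with $d_x$. We construct a recursive two-layer filter for lattice models that converges to the exact joint posterior at rate $N^{-1/2}$, with a constant that depends neither on $d_x$ nor on the time $n$. The bound holds for every bounded function of the parameters and the entire state, and the expected cost per step is $O(N[d_x+\mathrm{polylog}(nd_xN)])$. We assume positive, bounded local densities that are analytic in the parameters, decay of correlations, and identifiability. Without identifiability the constant is $O(\sqrt{nd_x})$. On a ring with a fixed horizon, decay of correlations holds at any interaction strength, with constants that depend on the horizon. We verify all the assumptions for a clipped stochastic Lorenz 96 model, and we prove that no choice of inner filter or jittering kernel gives the original scheme a dimension-free bound for the posterior.

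## I. Introduction

Models of the atmosphere, of the ocean and of interacting populations have many dynamic variables, each coupled to a few neighbours, and a few constants shared by the whole system. Both have to be inferred from noisy observations that arrive over time. A larger system provides more information about the constants, but it also makes their likelihood sharper and harder to estimate. This paper shows that the number of Monte Carlo samples nevertheless need not grow with the size of the system.

### A. State of the art

Our starting point is the nested hybrid filter (NHF) of Pérez-Vieites, Mariño and Míguez [1]. Its first layer jitters, weights and resamples $N$ parameter particles. Its second layer estimates the likelihood of each particle with a filter for the state. Theorem 1 of [1] states that the resulting measure $\mu_n^N$ satisfies

$$
\|(h,\mu_n^N)-(h,\bar\mu_n)\|_p\le \frac{c_n\|h\|_\infty}{\sqrt N},\qquad n\le n_o<\infty. \tag{1}
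$$

The limit $\bar\mu_n$ differs from the posterior $\mu_n$ by a bias inherited from the second layer. The dependence of $c_n$ on time and on the state dimension is not controlled. Related work falls into three groups.

- *Nested Monte Carlo methods.* SMC² [2] targets the exact posterior but reprocesses past data. The nested particle filter [3] is recursive. A time-uniform bound for it is given in [4], assuming that the parameter posterior forgets its prior uniformly and that the full state kernel mixes. These bounds are not uniform in the dimension.
- *Local filters.* For known parameters, Rebeschini and van Handel [5, 6] bound the error of the block particle filter uniformly in time and dimension. Their bounds concern local marginals and contain a blocking bias. Finke and Singh [7] use blocking for smoothing and approximate maximum likelihood. The closest result to ours is that of Ning and Ionides [8], who extend the local bound to unknown parameters. There, each site has its own parameter with strongly mixing artificial dynamics, so the bound does not address the posterior of a shared static parameter.
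- *Smoothed or correlated likelihood estimates.* One can fit a smooth surface to noisy log-likelihood values [9, 10], or correlate the estimates at nearby parameters [11]. These are batch methods. We take from them the observation that an error in the log-likelihood is harmless if it is nearly constant where the posterior lives.

We know of no earlier recursive method with a dimension-free error bound for the exact posterior of a shared static parameter in an interacting system.

### B. Contribution

We strengthen (1) in three ways (Theorem 1).

1. The constant does not depend on $d_x$, and the cost is linear in $d_x$.
2. The limit is the exact joint posterior of the parameters and the whole state.
3. The bound is uniform in time whenever the assumptions are.

The filter keeps the two-layer design of [1], with a grid in parameter space and a state estimator attached to each grid point, but both layers are replaced. Proposition 2 shows that the first layer has to change: Algorithm 1 of [1] needs at least of order $d_x^{q/2}$ particles for $q$ parameters, whatever its inner filter.

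Our second layer returns unbiased estimates of local *log*-likelihoods, as analytic functions of the parameter. The first layer adds them up. The accumulated error and its gradient are of order $\sqrt{nd_x/N}$, which may be very large. The posterior has width $(nd_x)^{-1/2}$, so the error varies across it by only $N^{-1/2}$.

Several tools are borrowed. The recursion in the local sampler is that of Anand and Jerrum [12]. We implement it on general state spaces with the Bernoulli factory of Nacu and Peres [13, 14]; factories were used for a related purpose in [15]. Local samplers have been used to estimate partition functions in [16]. We also use inverse binomial sampling [17], likelihood-ratio reweighting and random truncation of series [18].

Our hypotheses concern the model, whereas those of [1] concern the inner estimator. The result is about scaling. Its constants are large, and we do not claim that the algorithm is competitive at moderate sizes.

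### C. Organization of the paper

Section II describes the models and Section III the filter. The convergence theorem and the lower bounds are stated in Section IV. Section V treats the Lorenz 96 model and Section VI concludes. Implementation details and proofs are in the appendices.

### D. Notation

We write $(h,\mu)=\int h\,d\mu$, $\|Z\|_p=\mathbb E[|Z|^p]^{1/p}$ and $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For vectors, $|\cdot|$ is the maximum norm. For a multi-index $\alpha\in\mathbb N_0^q$, we put $|\alpha|=\sum_i\alpha_i$ and $z^\alpha=\prod_i z_i^{\alpha_i}$. A *$u$-coin* is a Bernoulli variable that shows heads with probability $u$. The letter $C$ denotes constants that do not depend on $n$, $d_x$, $N$ or the observations.

## II. Dynamical model and problem statement

### A. State space models

The sites form a torus $\mathbb T=(\mathbb Z/L\mathbb Z)^s$, and $d_x=L^s$. The case $s=1$ is a ring. A *node* is a pair $v=(k,j)$ of a time $k\ge0$ and a site $j$. Distances between nodes are measured in the maximum metric on $\mathbb N_0\times\mathbb T$. Each node carries a variable $x_v$ in a standard Borel space $\mathcal X$, and $x_k=(x_{k,j})_{j\in\mathbb T}$ is the state at time $k$.

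The parameter $\theta$ lies in $D=[0,1]^q$. Its prior $\mu_0$ has a density with $0<p_-\le p(\theta)\le p_+$. The initial variables $x_{0,j}$ are independent of each other and of $\theta$, with laws $\lambda_{0,j}$.

Fix an integer range $r\ge1$. For $v=(k,j)$ with $k\ge1$, let

$$S_v=\{v\}\cup\{(k-1,i):\mathrm{dist}(i,j)\le r\}.$$

The number $\Delta=1+(2r+1)^s$ bounds both $|S_v|$ and the number of sets $S_v$ containing a given node. The dynamics and the observations are given by

$$
p(x_k|x_{k-1},\theta)=\prod_{v\in\{k\}\times\mathbb T}\tau_v(x_v|x_{S_v\setminus\{v\}},\theta),\qquad
p(y_k|x_k,\theta)=\prod_{v\in\{k\}\times\mathbb T}g_v(y_v|x_v,\theta).
$$

Here $\tau_v$ is a density with respect to a probability measure $\lambda$ on $\mathcal X$, and $g_v\equiv1$ at unobserved nodes.

### B. Probabilistic representation and problem statement

For fixed observations we write

$$
\tau_v\,g_v\,\lambda(dx_v)=C_v\,\psi_v(x_{S_v},\theta)\,\lambda_v(dx_v).
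$$

The number $C_v>0$ and the probability measure $\lambda_v$ may depend on $y_v$, but not on $\theta$ or on other nodes. If $g_v$ does not involve $\theta$, we can take $\lambda_v\propto g_v\lambda$ and $\psi_v\propto\tau_v$. The factors $\psi_v$ then do not depend on the data.

Order $V_n=\{1,\dots,n\}\times\mathbb T$ by time, and within each time by a fixed order of the sites. A *prefix* is an initial segment $U$ of $V_n$. It defines a probability measure on the nodes with times $0,\dots,n$,

$$
\nu^U_\theta(dx)=\frac1{Z^U(\theta)}\prod_{v\in U}\psi_v(x_{S_v},\theta)\prod_w\lambda_w(dx_w). \tag{2}
$$

A *pinning* $\xi$ assigns values to some of the nodes. The conditional law $\nu_\theta^U(\cdot|\xi)$ is defined by inserting these values in (2) and normalizing.

The measure $\nu_\theta^{V_n}$ is the law of $x_{0:n}$ given $\theta$ and $y_{1:n}$, and $Z^{V_n}(\theta)$ is proportional to the likelihood. Let $U(v)$ be the set of nodes of $V_n$ that precede $v$, and put

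$$
u_v(\theta)=\frac{Z^{U(v)\cup\{v\}}(\theta)}{Z^{U(v)}(\theta)}=\big(\psi_v(\cdot,\theta),\nu_\theta^{U(v)}\big),\qquad \ell_v=\log u_v .
$$

The parameter posterior is then

$$
\mu_n(d\theta)\propto e^{\mathcal L_n(\theta)}\mu_0(d\theta),\qquad \mathcal L_n=\sum_{v\in V_n}\ell_v .
$$

Our goal is to approximate recursively the joint posterior $\pi_n(d\theta,dx_n)=\mu_n(d\theta)\,\nu_\theta^{V_n}(dx_n)$.

Cost is counted in real arithmetic. A uniform draw, a draw from some $\lambda_v$, and an evaluation of $p(\theta)$, of an elementary function or of $\psi_v$ at a real or complex parameter each cost one unit. The real roots of a univariate polynomial are available at a cost polynomial in its degree.

## III. Nested hybrid filtering

### A. Exact local sampling of the state

Fix an integer $R>2r$, and set $m=(2R+4r)^{s+1}$ and $\delta=1/(4m)$. Consider a prefix $U$, a parameter $\theta$, a pinning $\xi$ and an unpinned node $w$. Let $\mathcal B$ be the set of nodes at distance less than $R$ from $w$. Let $\partial\mathcal B$ be the set of unpinned nodes at a distance in $[R,R+2r)$. Both sets have at most $m$ elements.

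For a configuration $b$ on $\partial\mathcal B$, let $f_b$ be the $\lambda_w$-density of $x_w$ under $\nu_\theta^U(\cdot|\xi,b)$. Write $f_0$ for this density when every entry of $b$ equals a fixed reference point of $\mathcal X$. Put

$$
\tilde f_b=\frac{f_b-(1-2\delta)f_0}{2\delta}.
$$

Lemma 1 shows that $\tilde f_b$ is a probability density when $R$ is large enough.

**Algorithm 1.** *Local sampler.*

**Inputs:** $U$, $\theta$, $\xi$ and $w$.

**Procedure:**

1. Toss a $2\delta$-coin. On tails, return a draw from $f_0$.
2. On heads, generate $b$ one node at a time by recursive calls. Each call is given $\xi$ and the entries of $b$ already generated. Return a draw from $\tilde f_b$ and discard $b$.

**Output:** A draw of $x_w$ from $\nu_\theta^U(\cdot|\xi)$.

Several nodes are sampled jointly by successive calls, pinning each output.

Appendix A implements the draws from $f_0$ and $\tilde f_b$ without computing any integral. With $a$ the constant in assumption A.1 below, define

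$$\chi_v=\frac{\psi_v-a/2}{1-a/2}.$$

A $\psi_v$-coin is always realized by tossing an $(a/2)$-coin and a $\chi_v$-coin, and reporting heads if either shows heads. We call the $\chi_v$-coins *parameter coins*. They are the only place where $\theta$ enters the sampler.

### B. Random log-likelihood functions

Fix a node $v$ and a parameter $\vartheta\in D$. Repeat the following round independently until heads appears: draw $x_{S_v}$ from $\nu_\vartheta^{U(v)}$ with Algorithm 1, then toss a $\psi_v(x_{S_v},\vartheta)$-coin. Let $G$ be the number of rounds that end in tails.

Record all parameter coins tossed in this run, including those inside Algorithm 1. For the $i$-th one, let $o_i(\zeta)$ be its heads probability if it showed heads, and its tails probability otherwise. In both cases the probability is evaluated at parameter $\zeta$, with the recorded state variables held fixed. Define

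$$
Y=-\sum_{k=1}^G\frac1k,\qquad \hat\ell_{v,\vartheta}(\zeta)=Y\prod_i\frac{o_i(\zeta)}{o_i(\vartheta)}. \tag{3}
$$

One run at $\vartheta$ thus estimates the function $\ell_v$ on a whole neighbourhood of $\vartheta$.

### C. The nested filter

Fix $\eta>0$ and let $\mathcal G\subset D$ be the regular grid of spacing $1/\lceil4/\eta\rceil$. Let $\varphi_\vartheta$, $\vartheta\in\mathcal G$, be its multilinear hat functions. They sum to one on $D$, and $\varphi_\vartheta$ vanishes outside $\{|\theta-\vartheta|\le\eta/4\}$. Each grid point stores a polynomial, with finitely many nonzero coefficients $H_\alpha^\vartheta$.

**Algorithm 2.** *Nested filter with local sampling.*

**Inputs:** $N$, $R$, $\eta$ and the model.

**Procedure:**

1. *Initialization.* Set every $H_\alpha^\vartheta$ to zero.
2. *Recursive step,* $n\ge1$.

   (a) For each $v\in\{n\}\times\mathbb T$ and each $\vartheta\in\mathcal G$, do the following $N$ times, always with fresh randomness. Generate $\hat\ell_{v,\vartheta}$. Draw $\omega_1,\dots,\omega_q$ uniformly on the complex unit circle, and an integer $K\ge0$ with $\mathbb P(K\ge k)=2^{-k}$. Add $A_\alpha/N$ to $H_\alpha^\vartheta$, where
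   $$A_\alpha=2^{|\alpha|}\,1_{\{|\alpha|\le K\}}\,\mathrm{Re}\big[\hat\ell_{v,\vartheta}(\vartheta+\eta\omega)\,\omega^{-\alpha}\big].$$

   (b) Set
   $$\hat{\mathcal L}_n(\theta)=\sum_{\vartheta\in\mathcal G}\varphi_\vartheta(\theta)\sum_\alpha H_\alpha^\vartheta\Big(\frac{\theta-\vartheta}\eta\Big)^\alpha,\qquad \hat\mu_n(d\theta)\propto e^{\hat{\mathcal L}_n(\theta)}\mu_0(d\theta).$$

   (c) Independently for $i=1,\dots,N$, draw $\theta_n^i$ from $\hat\mu_n$ as in Lemma 3. Then draw $x_n^i$ from $\nu^{V_n}_{\theta_n^i}$ with $d_x$ calls of Algorithm 1.

**Output:** The measure $\pi_n^N=\frac1N\sum_{i=1}^N\delta_{(\theta_n^i,x_n^i)}$.

The estimates made for earlier observations are never recomputed. Steps (b) and (c) are needed only at times when an output is wanted.

## IV. Convergence analysis

The following assumptions are imposed for all finite $n\le n_o$, where $n_o=\infty$ is allowed.

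**A.1.** *There are $a\in(0,1/2)$ and $\eta_0>0$ such that $a\le\psi_v\le1-a$ for all $v$, all states and all $\theta\in D$. Each $\psi_v(x_{S_v},\cdot)$ extends holomorphically to $\{\zeta\in\mathbb C^q:\mathrm{dist}(\zeta,D)<\eta_0\}$. The extension is jointly measurable and bounded in modulus by $1/a$.*

This is a condition on single sites. The full transition density may still vary by a factor exponential in $d_x$.

**A.2.** *There are $C_0,\gamma>0$ with the following property. Let $U$ be a prefix, $\theta\in D$, $w$ a node and $t\ge1$ an integer. Let $\xi,\xi'$ be pinnings of the same set of nodes, not containing $w$, that agree at distances less than $t$ from $w$. Then the laws of $x_w$ under $\nu_\theta^U(\cdot|\xi)$ and $\nu_\theta^U(\cdot|\xi')$ are within $C_0e^{-\gamma t}$ in total variation.*

This form of decay of correlations is known as strong spatial mixing. To give sufficient conditions, write $v^-=(k-1,j)$ for $v=(k,j)$, and measure the interaction between different sites by

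$$
\beta=\sup\big\{|\psi_v(x,\theta)-\psi_v(x',\theta)|:\ v,\ \theta\in D,\ x_v=x'_v,\ x_{v^-}=x'_{v^-}\big\}.
$$

**Proposition 1.** *Under A.1, assumption A.2 holds in each of the following cases.*

*(i) $s=1$ and $n_o<\infty$, for any $\beta$. The constants depend only on $a$, $r$ and $n_o$.*

*(ii) $n_o=\infty$ and $\beta\le\beta_0$, for a certain $\beta_0(a,r,s)>0$. The constants depend only on $a$, $r$ and $s$.*

**Proof:** See Appendix C. $\Box$

We measure the width of the posterior by

$$
\rho_n=\inf\Big\{\rho>0:\ \int e^{|\theta-\theta_0|/\rho}\mu_n(d\theta)\le2\ \text{ for some }\theta_0\in D\Big\}.
$$

Always $\rho_n\le1/\log2$. The last assumption says that the parameter is identifiable at the usual rate.

**A.3.** *Let $\theta\sim\mu_0$ and let the observations be generated by the model. There are a constant $c_0$ and $D$-valued estimators $\hat\theta_n(y_{1:n})$ such that $\mathbb E\exp\big(\sqrt{nd_x}\,|\hat\theta_n-\theta|/c_0\big)\le2$.*

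The algorithm does not use these estimators.

**Theorem 1.** *Assume A.1 and A.2, and fix $p\ge2$. There are $R$, $\eta$ and $c$, depending only on $p,q,r,s,p_\pm,a,\eta_0,C_0$ and $\gamma$, such that Algorithm 2 has the following properties. They hold for every $d_x$, every $N\ge1$, every finite $n$ with $1\le n\le n_o$, and every bounded measurable $h:D\times\mathcal X^{d_x}\to\mathbb R$.*

*(a) For fixed observations,*

$$
\big\|d_{\rm TV}(\hat\mu_n,\mu_n)\big\|_p\le\frac{c\,\rho_n\sqrt{nd_x}}{\sqrt N},\qquad
\|(h,\pi_n^N)-(h,\pi_n)\|_p\le\frac{c\,(1+\rho_n\sqrt{nd_x})\,\|h\|_\infty}{\sqrt N}.
$$

*(b) Suppose that A.3 holds, and that A.1 and A.2 hold almost surely with fixed constants. Then $\mathbb P(\rho_n\sqrt{nd_x}>c_0t)\le2^{1-t}$ for $t\ge1$. With the expectation taken over the observations as well,*

$$
\|(h,\pi_n^N)-(h,\pi_n)\|_p\le\frac{c\,(1+c_0)\,\|h\|_\infty}{\sqrt N}. \tag{4}
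$$

*(c) The expected cost of step 2(a) is at most $cNd_x$. The expected cost of the whole $n$-th step is at most $cN[d_x+\log^c(2nd_xN)]$.*

**Proof:** See Appendix B. $\Box$

The term $Nd_x$ in the cost is the size of the output. For $1\le p<2$ the bounds follow from the case $p=2$. Appendix B also shows that the bounds for $\pi_n^N$ remain true if only the last $O(\log(2nd_xN))$ observation vectors are stored.

The original scheme cannot satisfy (4).

**Proposition 2.** *Let $\mu_1^N$ be the output of Algorithm 1 of [1] at time 1.*

*(a) Assume A.3. For any inner filter and any jittering kernel chosen independently of the data, there is an indicator function $h$, depending on $y_1$, such that*

$$\mathbb E|(h,\mu_1^N)-(h,\mu_1)|\ge\tfrac12\qquad\text{whenever}\qquad N\le\frac{d_x^{q/2}}{4p_+(4c_0\log16)^q}.$$

*(b) There is a model with independent sites that satisfies A.1–A.3 and has the following property. Use no jittering, and estimate the likelihood without bias by a separate average of $M$ samples at each site. Then the constant in (1), for $p=2$, must satisfy $c_1\ge(1+\frac1{7M})^{d_x/2}$.*

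**Proof:** See Appendix D. $\Box$

## V. A stochastic Lorenz 96 model

Consider the Lorenz 96 forecast model of [1] on a ring of $d_x\ge4$ sites. Its parameters $(F,\mathsf a_1,\mathsf a_2)$ range over a box, which we identify affinely with $D=[0,1]^3$. We discretize it by the Euler–Maruyama method with step $\epsilon$ and clip the state to $[-B,B]$:

$$
x_{n,j}=\mathrm{clip}\big(Q_\theta(x_{n-1,j})-\epsilon\,x_{n-1,j-1}(x_{n-1,j-2}-x_{n-1,j+1})+\sigma w_{n,j}\big),
$$

$$
Q_\theta(x)=x+\epsilon\,(F-x-\mathsf a_1x^2-\mathsf a_2x).
$$

Here $\mathrm{clip}$ is the projection onto $[-B,B]$, the $w_{n,j}$ are independent standard Gaussian variables, and $B,\sigma>0$ are arbitrary. The initial variables are uniform on $[-B,B]$. At each step the even sites are observed in Gaussian noise of variance $\sigma_o^2>0$. We take $\epsilon$ small enough that $Q_\theta'>0$ on $[-B,B]$ for all $\theta$.

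**Corollary 1.** *Fix $n_o<\infty$. This model satisfies A.1 and A.2 for every observation sequence, and it satisfies A.3. All constants are independent of $d_x$. Hence (4) holds for $n\le n_o$, uniformly in $d_x$.*

**Proof:** See Appendix E. $\Box$

For this model, a fixed accuracy costs $O(d_x)$ per step with Algorithm 2. By Proposition 2(a), the original scheme needs at least of order $d_x^{3/2}$ inner filters, each of which handles $d_x$ variables.

The constants in Corollary 1 depend on the horizon. For an example that is uniform in both time and dimension, take spins $x_{n,j}=\pm1$ on a ring, with symmetric initial laws and

$$\mathbb E[x_{n,j}|x_{n-1},\theta]=\tfrac14\theta+\tfrac12x_{n-1,j}+\beta x_{n-1,j+1},\qquad 0<\beta\le\min\{\tfrac18,\beta_0(\tfrac1{16},1,1)\}.$$

Observe every spin in Gaussian noise. Then A.1 holds with $a=1/16$, and A.2 holds by Proposition 1(ii). With $y_{0,j}=0$, the statistic $\frac4{nd_x}\sum_{(k,j)\in V_n}[y_{k,j}-(\frac12+\beta)y_{k-1,j}]$ differs from $\theta$ by $4/(nd_x)$ times a sum of $O(nd_x)$ bounded martingale differences and independent Gaussian terms. Its projection onto $D$ satisfies A.3 by Azuma's inequality. So (4) holds with one constant for all $n$ and $d_x$.

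## VI. Conclusions

For identifiable lattice models with decay of correlations, the exact joint posterior of the parameters and the state can be approximated recursively at the Monte Carlo rate. The number of particles depends neither on the dimension nor on time, and the cost is linear in the dimension. This is achieved by accumulating smooth, unbiased estimates of local log-likelihoods in place of likelihood weights.

The analysis relies on two-sided bounds for the local densities. It does not cover the unclipped Lorenz 96 model, nor the clipped model over an infinite horizon. These cases, and an implementation with moderate constants, are left open.

## Appendix A: Implementation of the sampling steps

### 1. Local draws

**Lemma 1.** *Under A.1 and A.2, $R$ can be chosen, depending only on $a,r,s,C_0,\gamma$, so that $|f_0(z)/f_b(z)-1|\le\delta$ for all $U,\theta,\xi,w,b$ and $z$.*

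**Proof:** Let $\mathcal N$ be the set of nodes other than $w$ that lie with $w$ in some $S_v$, $v\in U$. It has at most $\Delta^2$ elements, all within distance $2r$ of $w$. The conditional density $f(z|x_{\mathcal N})$ of $x_w$ given all other nodes is a normalized product of at most $\Delta$ factors. It therefore lies in $[a^\Delta,a^{-\Delta}]$. The value $f_b(z)$ is its expectation given $\xi$ and $b$.

Compare the laws of $x_{\mathcal N}$ under $b$ and under the reference configuration by coupling the unpinned nodes of $\mathcal N$ one at a time. As long as the coupled values agree, the two pinnings differ only on $\partial\mathcal B$, which is at distance at least $R-2r$ from the current node. By A.2 the two laws are within $\Delta^2C_0e^{-\gamma(R-2r)}$. Hence

$$|f_0(z)/f_b(z)-1|\le a^{-2\Delta}\Delta^2C_0e^{-\gamma(R-2r)}.$$

This is at most $\delta$ for large $R$, since $1/\delta$ is polynomial in $R$. $\Box$

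We fix this $R$ from now on. An *operation* is a uniform draw, a draw from some $\lambda_v$, or a toss of a parameter coin. A procedure is *fast* if its number $T$ of operations satisfies $\mathbb Ee^{\gamma'T}\le C$ for some $\gamma'>0$, uniformly over its inputs.

We use the following composition rule. Suppose a procedure makes $J$ adaptively chosen calls to a fixed collection of fast procedures, each call with fresh randomness, and $J$ has a uniform exponential tail. Then the procedure is fast. Indeed, successive conditioning and Markov's inequality give

$$\mathbb P(T>t)\le\mathbb P(J>\varepsilon t)+C^{\varepsilon t}e^{-\gamma't},$$

and it suffices to take $\varepsilon$ small.

We also use the doubling theorem of Nacu and Peres [13, Theorem 1, as restated in their Section 3]:

> For each $\varepsilon>0$ there is a procedure that turns independent $u$-coins, with unknown $u\in[0,\frac12-\varepsilon]$, into a $2u$-coin. The number of input coins has an exponential tail, uniformly in $u$.

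In the implementation of [14, Section 3], the arithmetic work is polynomial in the number of input coins.

**Lemma 2.** *There are fast procedures that draw from $f_0$ and from $\tilde f_b$, and that use $\theta$ only through parameter coins.*

**Proof:** Let $k\le\Delta m$ be the number of $v\in U$ such that $S_v$ meets $\mathcal B$. Each $S_v$ has diameter at most $2r$, so these factors involve only nodes in $\mathcal B$, nodes in $\partial\mathcal B$ and pinned nodes.

A *trial* with boundary $b$ draws each unpinned node $w'$ of $\mathcal B$ from $\lambda_{w'}$ and tosses the $k$ corresponding $\psi_v$-coins. It succeeds if all show heads. Let $P_b\ge a^k$ be its success probability. Let $P_b(z)\ge a^k$ be the success probability when $x_w$ is set to $z$. Then $f_b(z)=P_b(z)/P_b$. The value of $x_w$ in the first successful trial is thus a fast draw from $f_b$. The same holds for $f_0$, with probabilities $P_0$ and $P_0(z)$.

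Put $\varsigma=(a/2)^k$. The event that all $k$ of the $(a/2)$-coins in a trial show heads has probability $\varsigma$, and it implies success. Checking whether it occurs in the first successful trial gives a $(\varsigma/P)$-coin, where $P$ is the success probability of the trial.

By Lemma 1,

$$
\mathsf r(z):=(1-2\delta)\frac{f_0(z)}{f_b(z)}=\frac{1-2\delta}{\varsigma^2}\cdot P_0(z)\cdot P_b\cdot\frac{\varsigma}{P_0}\cdot\frac{\varsigma}{P_b(z)}\le1-\delta .
$$

Let $i=\lceil\log_2\varsigma^{-2}\rceil$, which is bounded. Toss independent coins for the last four factors, and a fifth coin of known probability $(1-2\delta)2^{-i}\varsigma^{-2}$. All five show heads with probability $2^{-i}\mathsf r(z)$. Now nest the doubling procedure $i$ times. Every input probability is at most $(1-\delta)/2$, so this yields an $\mathsf r(z)$-coin.

Finally, draw $z$ from $f_b$, reject it with probability $\mathsf r(z)$, and repeat until acceptance. Since $f_b(1-\mathsf r)=2\delta\tilde f_b$, each attempt is accepted with probability $2\delta$, and the accepted value has density $\tilde f_b$. A bounded number of applications of the composition rule shows that the procedure is fast. $\Box$

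### 2. Parameter draws

The function $\hat{\mathcal L}_n$ is piecewise polynomial and may be sharply peaked. We use the fact that real quantifier elimination in a fixed number of variables is polynomial: its arithmetic cost, and the size and degrees of its output, are polynomial in the size and degrees of the input formula [19, Chapter 14].

**Lemma 3.** *Let $P$ be a polynomial of degree at most $K_*$ on each cell of $\mathcal G$, and Lipschitz on $D$ with a known constant $\Gamma\ge2$. An exact draw from the law proportional to $e^P\mu_0$ can be made at expected cost at most $C(1+K_*+\log\Gamma)^C$.*

**Proof:** In this proof, "polynomial" refers to $1+K_*+\log\Gamma$. Compute $\max P$ by quantifier elimination and subtract it from $P$. A cube of side $1/\Gamma$ in $D$ that contains a maximizer shows that $\int_De^P\ge e^{-1}\Gamma^{-q}$.

Let $k=\lceil\log_2(e\Gamma^q)\rceil$ and $\mathcal V=\{1,\frac12,\dots,2^{-k}\}$. Let $E_q(\theta)$ be the smallest element of $\mathcal V$ that is at least $e^{P(\theta)}$. Then $e^P\le E_q\le2e^P+2^{-k}$, so $\int E_q\le3\int e^P$. A draw with density proportional to $E_q$, accepted with probability $e^Pp(\theta)/(p_+E_q)$, has the desired law. The overall acceptance probability is at least $p_-/(3p_+)$. It remains to sample from $E_q$.

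For $i=q,\dots,1$, let $E_{i-1}(\theta_{1:i-1})$ be the largest product $tt'$, with $t,t'\in\mathcal V$, such that $E_i(\theta_{1:i-1},\cdot)\ge t$ on some open subinterval of $[0,1]$ of length $t'$. The pair $(2^{-k},1)$ is always admissible, so $E_{i-1}$ takes values in $\mathcal V$.

Each superlevel set of $E_{i-1}$ is defined from those of $E_i$ with two quantifiers. Eliminating them, $q$ times in succession, gives descriptions of polynomial size and degree for all these sets. Hence there is a known polynomial bound $J$ such that $E_i(\theta_{1:i-1},\cdot)$ is, apart from finitely many points, a step function with at most $J$ pieces. The pieces are found by root extraction.

A piece of length at least $2^{-k}$ contributes at most $2E_{i-1}$ to the integral over $\theta_i$. A shorter piece contributes at most $2^{-k}\le E_{i-1}$. Therefore

$$E_{i-1}\le I_i:=\int_0^1E_i\,d\theta_i\le2JE_{i-1}.$$

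Draw $\theta_1,\dots,\theta_q$ successively with densities $E_i/I_i$. Accept the result with probability $\prod_iI_i/(2JE_{i-1})$, which lies in $[(2J)^{-q},1]$. The accepted point has density proportional to $\prod_iE_i/E_{i-1}=E_q/E_0$, and $E_0$ is a constant. $\Box$

## Appendix B: Proof of Theorem 1

### 1. Outline of the proof

We first show that Algorithm 1 is exact and fast. It follows that the functions (3) are unbiased and have bounded moments on a complex neighbourhood of fixed size. We then bound the Lipschitz constant of $\hat{\mathcal L}_n-\mathcal L_n$, and convert this into a total variation bound. Assumptions A.1 and A.2 are in force throughout.

### 2. Local sampling

**Lemma 4.** *Algorithm 1 is fast, and its output has the law of $x_w$ under $\nu_\theta^U(\cdot|\xi)$.*

**Proof:** Each invocation tosses a fresh coin of probability $2\delta=1/(2m)$, and on heads it makes at most $m$ recursive calls. If more than $k$ invocations are started, the first $k$ of these coins include at least $k/m$ heads. By Hoeffding's inequality this has probability at most $e^{-k/(2m^2)}$. Lemma 2 and the composition rule show that the algorithm is fast.

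Consider the modified algorithm in which calls at depth $k$ are answered by exact conditional draws. If the recursive calls of an invocation are exact, then $b$ has its conditional law given $\xi$. The output then has density

$$(1-2\delta)f_0+2\delta\,\mathbb E\tilde f_b=\mathbb Ef_b,$$

which is the conditional density of $x_w$ given $\xi$. By induction on the depth, the modified algorithm is exact. It coincides with Algorithm 1 unless depth $k$ is reached, and the probability of this tends to zero as $k\to\infty$. $\Box$

### 3. Estimation of the log-likelihoods

**Lemma 5.** *There is $\eta>0$, depending only on the quantities listed in Theorem 1, such that for all $v$ and $\vartheta\in D$:*

*(i) $\mathbb E\hat\ell_{v,\vartheta}(\theta)=\ell_v(\theta)$ for all $\theta\in D$;*

*(ii) $\hat\ell_{v,\vartheta}$ is holomorphic near the closed polydisc $\{|\zeta-\vartheta|\le\eta\}$, and its maximum modulus $W$ on that polydisc satisfies $\|W\|_p\le C$.*

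**Proof:** Let $\mathbb P_\theta$ be the law of the run of Section III B at parameter $\theta$, and let $T$ be its number of operations. By Lemma 4, each round ends in heads with probability $u_v(\theta)\ge a$. The run is therefore fast, say $\mathbb E_\theta e^{\gamma_1T}\le C$, and

$$\mathbb E_\theta Y=-\sum_{k\ge1}\frac{(1-u_v(\theta))^k}k=\ell_v(\theta).$$

The next operation of a run is determined by the previous outcomes, through a rule that does not involve $\theta$. Only the outcome probabilities of the parameter coins depend on $\theta$, and these are at least $a/2$. On the event $\{T\le t\}$, the density of $\mathbb P_\theta$ with respect to $\mathbb P_\vartheta$ is thus $\prod_io_i(\theta)/o_i(\vartheta)$. This gives

$$\mathbb E_\vartheta\big[\hat\ell_{v,\vartheta}(\theta)1_{\{T\le t\}}\big]=\mathbb E_\theta\big[Y1_{\{T\le t\}}\big].$$

Both integrands are nonpositive, and $T$ is finite almost surely under both laws. Monotone convergence proves (i).

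By A.1 and Cauchy's estimate, $|o_i(\zeta)/o_i(\vartheta)-1|\le C_1|\zeta-\vartheta|$ whenever $|\zeta-\vartheta|\le\eta_0/2$, with $C_1=8q/(a^2\eta_0)$. There are at most $T$ parameter coins, and $|Y|\le T$. Choose $\eta=\min\{\eta_0/2,\gamma_1/(2pC_1)\}$. Then $W\le Te^{C_1\eta T}$, so $\mathbb EW^p\le\mathbb E[T^pe^{\gamma_1T/2}]\le C$. $\Box$

### 4. Accumulation of the errors

**Lemma 6.** *The Lipschitz constant $\Lambda_n$ of $\hat{\mathcal L}_n-\mathcal L_n$ on $D$ satisfies $\|\Lambda_n\|_p\le C\sqrt{nd_x/N}$.*

**Proof:** Expand $\hat\ell_{v,\vartheta}(\vartheta+\eta z)=\sum_\alpha l_\alpha z^\alpha$. By Cauchy's formula, $l_\alpha$ is the average of $\hat\ell_{v,\vartheta}(\vartheta+\eta\omega)\omega^{-\alpha}$ over $\omega$, and $|l_\alpha|\le W$. Since $K$ is independent of the run and of $\omega$,

$$\mathbb EA_\alpha=\mathbb E\,\mathrm{Re}\,l_\alpha,\qquad\|A_\alpha\|_p\le C2^{|\alpha|}.$$

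Let $\theta\in D$ lie in the support of $\varphi_\vartheta$. Then $z=(\theta-\vartheta)/\eta$ is real and $|z|\le1/4$. Dominated convergence and Lemma 5(i) give $\sum_\alpha(\mathbb EA_\alpha)z^\alpha=\ell_v(\theta)$. Summing over $v\in V_n$ and using $\sum_\vartheta\varphi_\vartheta=1$, we obtain

$$
\hat{\mathcal L}_n(\theta)-\mathcal L_n(\theta)=\sum_{\vartheta\in\mathcal G}\sum_\alpha\big(H_\alpha^\vartheta-\mathbb EH_\alpha^\vartheta\big)\,\varphi_\vartheta(\theta)\Big(\frac{\theta-\vartheta}\eta\Big)^\alpha .
$$

The function that multiplies each coefficient has Lipschitz constant at most $C(1+|\alpha|)4^{-|\alpha|}$ on $D$.

For fixed observations, $NH_\alpha^\vartheta$ is a sum of $nd_xN$ independent variables. The Marcinkiewicz–Zygmund inequality yields

$$\|H_\alpha^\vartheta-\mathbb EH_\alpha^\vartheta\|_p\le C2^{|\alpha|}\sqrt{nd_x/N}.$$

The grid has bounded size and $\sum_\alpha(1+|\alpha|)2^{-|\alpha|}<\infty$. Minkowski's inequality completes the proof. $\Box$

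### 5. Perturbation of the posterior

**Lemma 7.** *We have $d_{\rm TV}(\hat\mu_n,\mu_n)\le\Lambda_n\rho_n$.*

**Proof:** Take $\rho$ and $\theta_0$ with $\int e^{|\theta-\theta_0|/\rho}d\mu_n\le2$. If $\Lambda_n\rho>1$, the bound $d_{\rm TV}\le\Lambda_n\rho$ is trivial. Otherwise put $\mathcal E=\hat{\mathcal L}_n-\mathcal L_n$ and $g=e^{\mathcal E-\mathcal E(\theta_0)}$, so that $\hat\mu_n=g\mu_n/(g,\mu_n)$. Then

$$
d_{\rm TV}(\hat\mu_n,\mu_n)\le\tfrac12|1-(g,\mu_n)|+\tfrac12(|g-1|,\mu_n)\le(|g-1|,\mu_n)\le\int\big(e^{\Lambda_n|\theta-\theta_0|}-1\big)d\mu_n .
$$

By convexity, $e^{tx}-1\le t(e^x-1)$ for $t\in[0,1]$. Taking $t=\Lambda_n\rho$ bounds the last integral by $\Lambda_n\rho$. Now let $\rho\downarrow\rho_n$. $\Box$

### 6. Completion of the proof

*Part (a).* Lemmas 6 and 7 give the first inequality. Given the stored coefficients, Lemmas 3 and 4 show that the particles are independent, with common law $\hat\pi_n=\hat\mu_n(d\theta)\nu_\theta^{V_n}(dx_n)$. Hence

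$$\|(h,\pi_n^N)-(h,\hat\pi_n)\|_p\le C\|h\|_\infty/\sqrt N.$$

The measures $\hat\pi_n$ and $\pi_n$ have the same conditional law given $\theta$. Therefore $|(h,\hat\pi_n)-(h,\pi_n)|\le2\|h\|_\infty d_{\rm TV}(\hat\mu_n,\mu_n)$, and the second inequality follows.

*Part (b).* Let $I=\int\exp(\sqrt{nd_x}\,|\theta-\hat\theta_n|/c_0)\,\mu_n(d\theta)$. Since $\mu_n$ is the conditional law of $\theta$ given the data, A.3 gives $\mathbb EI\le2$. If $t\ge1$ and $I\le2^t$, Jensen's inequality gives

$$\int\exp\Big(\frac{\sqrt{nd_x}\,|\theta-\hat\theta_n|}{c_0t}\Big)\mu_n(d\theta)\le I^{1/t}\le2,$$

so $\rho_n\sqrt{nd_x}\le c_0t$. Markov's inequality for $I$ proves the tail bound. In particular $\|\rho_n\sqrt{nd_x}\|_p\le Cc_0$. Raising the second inequality of (a) to the power $p$ and averaging over the data proves (4).

*Part (c).* A run with $T$ operations needs a number of arithmetic steps polynomial in $T$, so its expected cost is bounded. It updates at most $(K+1)^q$ coefficients, and $K$ has all moments. Step 2(a) thus has expected cost at most $CNd_x$. By Lemma 4, so do the state draws in step 2(c).

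For the parameter draws, apply Lemma 3 with

$$\Gamma=2+C\sum_{\vartheta,\alpha}(1+|\alpha|)4^{-|\alpha|}|H_\alpha^\vartheta|,\qquad \mathbb E\Gamma\le Cnd_x .$$

The degree $K_*$ is at most $q$ plus the maximum of $|\mathcal G|nd_xN$ geometric variables. Every fixed moment of $K_*+\log\Gamma$ is therefore bounded by a constant times a power of $\log(2nd_xN)$. This proves (c). $\Box$

*Storage of the observations.* A run with $T$ operations reads only nodes within distance $CT$ of its starting node. At time $n$, stop each run of Section III B, and each state draw at a single node, after $C'\log(2nd_xN)$ operations, and return a default value. For large $C'$, the probability that this ever happens is at most

$$\sum_{n\ge1}CNd_x(2nd_xN)^{-p-2}\le CN^{-p}.$$

The $L_p$ error of $(h,\pi_n^N)$ increases by at most $C\|h\|_\infty/N$. The stopped algorithm uses only the last $O(\log(2nd_xN))$ observation vectors.

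## Appendix C: Proof of Proposition 1

The proof combines auxiliary bond variables, as in [20], with van den Berg's exchange of two independent copies [21].

Fix $U$ and $\theta$. Let $\psi_v^*(x_v,x_{v^-})$ be $\psi_v$ with its other state arguments set to the reference point. Decompose $\psi_v=\psi_v^{(0)}+\psi_v^{(1)}+\psi_v^{(2)}$, where

$$\psi_v^{(0)}=a,\qquad\psi_v^{(1)}=\max\{\psi_v^*-\beta,a\}-a .$$

Then $\psi_v^{(1)}\ge0$ and $0\le\psi_v^{(2)}\le2\beta$.

Introduce labels $e_v\in\{0,1,2\}$ for $v\in U$, and replace each $\psi_v$ in (2) by $\psi_v^{(e_v)}$. This defines a joint law for $(x,e)$ whose $x$-marginal is unchanged. Take independent copies $(x,e)$ and $(x',e')$ under the pinnings $\xi$ and $\xi'$, and put $\bar e_v=\max\{e_v,e_v'\}$. Given $(x,x')$, the labels $\bar e_v$ are independent, and

$$
\mathbb P(\bar e_v=0\,|\,x,x')\ge a^2,\qquad\mathbb P(\bar e_v=2\,|\,x,x')\le4\beta/a. \tag{5}
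$$

Say that $v$ links the nodes $v$ and $v^-$ if $\bar e_v=1$, and links all nodes of $S_v$ if $\bar e_v=2$. Let $\mathcal C$ be the connected component of $w$. Let $\mathcal A$ be the event that $\mathcal C$ contains a node at distance at least $t$ from $w$.

Outside $\mathcal A$, exchange the states and labels of the two copies at all nodes of $\mathcal C$. This respects the pinnings, which agree on $\mathcal C$. It leaves $\bar e$ unchanged, so it is an involution. The two factors indexed by $v$ depend only on the nodes that $v$ links. They are therefore exchanged if $v\in\mathcal C$, and unchanged otherwise. The map thus preserves the joint law, and it swaps $x_w$ with $x'_w$. The total variation distance in A.2 is consequently at most $\mathbb P(\mathcal A)$. We bound this probability conditionally on $(x,x')$, using (5).

*Case (i).* Values $t\le n_o$ are absorbed in $C_0$. For $t>n_o$, the event $\mathcal A$ requires spatial distance at least $t$, and so $L\ge2t$. On each side of $w$, the sites at distances $1,\dots,t-1$ contain $\lfloor(t-1)/(2r)\rfloor$ disjoint blocks of $2r$ consecutive sites.

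If all labels in a block vanish, at all times, no link crosses the middle of that block. This has probability at least $a^{4rn_o}$, independently for different blocks. One such block on each side excludes $\mathcal A$. Hence

$$\mathbb P(\mathcal A)\le2\big(1-a^{4rn_o}\big)^{\lfloor(t-1)/(2r)\rfloor}.$$

*Case (ii).* On $\mathcal A$, take a shortest chain of links from $w$ to a node at distance at least $t$. It uses distinct nodes and distinct links, and it has at least $t/(2r)$ steps. Put $z=(1-a^2)^{-1/2}>1$. Give each possible chain, with prescribed labels, a weight equal to its probability times $z^{\text{length}}$.

Consecutive steps with label 1 move in the same time direction. A possibly empty run of such steps from a given node therefore has total weight at most $A=1+2\sum_{i\ge1}z^{-i}$. The steps with label 2 from a given node have total weight at most $4\Delta^2z\beta/a$.

Set $\beta_0=a/(8\Delta^2zA)$. For $\beta\le\beta_0$, the total weight of all chains is at most

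$$A\sum_{i\ge0}\big(4\Delta^2z\beta A/a\big)^i\le2A.$$

Hence $\mathbb P(\mathcal A)\le2Az^{-t/(2r)}$. $\Box$

## Appendix D: Proof of Proposition 2

*(a)* Let $t=c_0\log16/\sqrt{d_x}$, and let $h$ be the indicator of the closed ball of radius $t$ about $\hat\theta_1$. By A.3, $\mathbb P(|\theta-\hat\theta_1|>t)\le1/8$. Thus $\mathbb E(h,\mu_1)\ge7/8$.

The measure $\mu_1^N$ is supported on the $N$ jittered prior draws, which are independent of $\theta$. Each lies within $2t$ of $\theta$ with probability at most $p_+(4t)^q$. Therefore

$$\mathbb E(h,\mu_1^N)\le\tfrac18+Np_+(4t)^q\le\tfrac38,$$

which proves the claim.

*(b)* Take $q=1$ and a uniform prior. Given $\theta$, let the $x_{n,j}\in\{0,1\}$, $n\ge1$, be independent with mean $(1+\theta)/3$. Let $g(y|x)=3/4$ if $y=x$, and $g(y|x)=1/4$ otherwise. Assumptions A.1 and A.2 are immediate. Assumption A.3 follows from Hoeffding's inequality for the sample mean of the observations.

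The likelihood estimator is

$$\hat u(\theta)=\prod_{j\in\mathbb T}\frac1M\sum_{l=1}^Mg(y_{1,j}|x_j^l),$$

where the $x_j^l$ are independent draws from the model. It is positive, bounded and unbiased for the likelihood $u(\theta)$. The assumptions of [1] therefore hold, with $\bar\mu_1=\mu_1$. Each $g(y_{1,j}|x_j^l)$ has variance at least $1/18$ and mean at most $7/12$. It follows that

$$\mathbb E\hat u(\theta)^2\ge\Big(1+\frac1{7M}\Big)^{d_x}u(\theta)^2.$$

Choose $h$ with values $\pm1$ and $(h,\mu_1)=0$. Before resampling, the weighted average of $h$ is a self-normalized importance sampling estimate. Multiplied by $\sqrt N$, it converges in law to a centred Gaussian variable with variance

$$\frac{(\mathbb E\hat u^2,\mu_0)}{(u,\mu_0)^2}\ge\Big(1+\frac1{7M}\Big)^{d_x}.$$

Resampling is conditionally unbiased, so it cannot decrease the second moment. By Fatou's lemma, $\liminf_NN\|(h,\mu_1^N)\|_2^2$ is at least this variance. $\Box$

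## Appendix E: Proof of Corollary 1

*Assumptions A.1 and A.2.* Take $\mathcal X=[-B,B]$ and $r=2$. Let $\lambda$ be proportional to Lebesgue measure plus unit atoms at $\pm B$. Up to a constant factor, $\tau_v$ is a Gaussian density in the interior and a Gaussian tail probability at the endpoints. Both are entire functions of the Gaussian mean, and both are positive when the mean is real. The mean is affine in $\theta$, with bounded coefficients. So A.1 holds with $\psi_v\propto\tau_v$ and $\lambda_v\propto g_v\lambda$, for all observations. Proposition 1(i) gives A.2.

*Assumption A.3.* Only $y_1$ is needed. Given $\theta$, each observed coordinate has the law of

$$\mathrm{clip}\big(Q_\theta(X)+\Xi+\sigma w\big)+\sigma_ow'.$$

The four variables are independent, $X$ is uniform on $[-B,B]$, and $w,w'$ are standard Gaussian. The variable $\Xi$ is bounded, and its law depends neither on $\theta$ nor on $d_x$. The characteristic function of an observation is $M_t(\theta)=\mathbb E\phi_t(Q_\theta(X))$, where

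$$\phi_t(u)=e^{-\sigma_o^2t^2/2}\,\mathbb E\,e^{it\,\mathrm{clip}(u+\Xi+\sigma w)}$$

is smooth in $u$.

We claim that a compactly supported distribution $\nu$ that annihilates every $\phi_t$ is zero. Let $k$ be the convolution of $\nu$ with the law of $\Xi+\sigma w$. It is an integrable, real analytic function. The image of $k(x)dx$ under $\mathrm{clip}$ has zero Fourier transform. So $k$ vanishes on $(-B,B)$, and hence everywhere. The Fourier transform of $\nu$ is then an entire function that vanishes near the origin. Thus $\nu=0$.

We apply the claim twice.

- Let $\nu$ be the difference of the laws of $Q_\theta(X)$ and $Q_{\theta'}(X)$, with $\theta\ne\theta'$. It is nonzero, because $Q_\theta$ and $Q_{\theta'}$ are distinct, continuous and increasing. So $M_t(\theta)\ne M_t(\theta')$ for some $t$.
- For a direction $e\ne0$, let $\nu(\phi)=\mathbb E[\phi'(Q_\theta(X))\,\partial_eQ_\theta(X)]$. It is nonzero, as one sees by taking $\phi'=(\partial_eQ_\theta)\circ Q_\theta^{-1}$ on $Q_\theta([-B,B])$. So $\partial_eM_t(\theta)\ne0$ for some $t$.

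The continuous functions $(\theta,e,l)\mapsto\int_0^1\partial_eM_t(\theta+xle)\,dx$, indexed by $t$, therefore have no common zero on the compact set $\{\theta\in D,\ |e|=1,\ l\ge0,\ \theta+le\in D\}$. By compactness, finitely many of them have no common zero. The corresponding vector $\mathbf M=(M_{t_1},\dots,M_{t_J})$ then satisfies

$$|\mathbf M(\theta)-\mathbf M(\theta')|\ge c_*|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in D,$$

with $c_*>0$ independent of $d_x$.

Let $\hat{\mathbf M}$ be the empirical counterpart of $\mathbf M$, computed from $y_1$. Let $\hat\theta$ be a measurable minimizer of $|\hat{\mathbf M}-\mathbf M(\cdot)|$ on $D$. Then $|\hat\theta-\theta|\le2|\hat{\mathbf M}-\mathbf M(\theta)|/c_*$.

Each $y_{1,j}$ shares initial variables with at most six other observations. Given $\theta$, the observations thus split into at most seven classes, each consisting of independent variables. Hoeffding's inequality in each class gives

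$$\mathbb P\big(\sqrt{d_x}\,|\hat\theta-\theta|>t\big)\le Ce^{-t^2/C}.$$

So A.3 holds for $n\le n_o$, with $\hat\theta_n=\hat\theta$ and $c_0=C\sqrt{n_o}$. $\Box$
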